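\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CPP}{\mathcal{CPP}}
\newcommand{\CCP}{\mathcal{CCP}}
\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\mt}[1]{\mathsf{#1}}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\x}{\vc{x}}
\newcommand{\y}{\vc{y}}
\newcommand{\z}{\vc{z}}
\newcommand{\bb}{\vc{b}}
\newcommand{\e}{\vc{e}}
\newcommand{\p}{\vc{p}}
\newcommand{\oo}{\vc{o}}
\newcommand{\bbe}{\bm{\beta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bet}{\bm{\eta}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Discretization is nearly optimal among conic formulations of completely positive
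matrix completion under arrowhead specification pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial matrices with arrowhead specification pattern arise in two-stage quadratic
optimization, where $S$ scenarios share $n$ first-stage variables. The known sparse
descriptions of their completely positive completability are exact only under additional
conditions. We ask what can be achieved without such conditions, if auxiliary variables,
semidefinite constraints of any order and set-completely positive constraints of small order
are all allowed. For blocks of fixed size, a grid on the first stage gives a formulation with
error $\eps$ and size $O(S\eps^{-(n-1)/2})$. We prove that, for $n\ge9$ and width at least
$n+1$, every formulation has size at least $\eps^{-(n-8)/2}$ up to logarithmic factors, as soon
as $S$ exceeds a fixed power of $\log(1/\eps)$. This holds although the distance to the
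completable cone can be computed in time polynomial in $S$ and $\log(1/\eps)$. An exact
formulation of polynomial size must contain a block of almost the same order as the dense
completely positive constraint. The lower bounds extend to width one with a semidefinite
ground cone, and to two-stage standard quadratic problems.
\end{abstract}

\section{Introduction}

A sparse conic optimization problem sees only some entries of its matrix variable. What
matters is then the cone of partial matrices that have a completion in the original cone, and
a good description of this cone reformulates every problem with the given sparsity pattern.
For the positive semidefinite (psd) cone and chordal patterns, constraints on the fully
specified submatrices are such a description \cite{grone}. For the completely positive cone,
which represents nonconvex quadratic problems exactly \cite{burer}, they suffice only for
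block-clique patterns \cite{drew,kim}.

A basic pattern outside this class is the arrowhead, which belongs to two-stage problems with
$n$ first-stage variables and $S$ scenarios \cite{bomze}. Gabl studied sparse relaxations for
it in \cite{gabl23}. In \cite{gabl25} he gave sufficient conditions for their exactness and
derived a completion theorem from them. These conditions restrict the objective function or
the partial matrix. One would like to remove them by strengthening the relaxation with more
variables, with valid inequalities, with psd constraints, or with small completely positive
constraints that link several scenarios. Failing exactness, one would hope for an error that
decays exponentially with the size, as in the polyhedral approximation of the second-order
cone \cite{btn}. There is no complexity-theoretic obstacle, since for blocks of fixed size the
completion problem is tractable.

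We show that both hopes fail, and we determine the best possible rate up to an additive
constant in the exponent. The obvious approximation restricts the first-stage vector to the
rays through a grid. It has error $\eps$ and size $O(S\eps^{-(n-1)/2})$. Our main result is
that every formulation of the above kind needs size
\[
\eps^{-(n-8)/2+o(1)},
\]
already for polylogarithmically many scenarios, if $n\ge 9$ and each scenario has at least
$n+1$ variables. Thus the curse of dimensionality of the grid is shared by all sparse conic
formulations. The result does not depend on any unproved hypothesis, and the coefficients of a
formulation may be arbitrary real numbers.

\subsection{Notation and preliminaries}

Matrices are written in sans-serif, vectors in boldface and sets in calligraphic letters. The
vectors $\oo$, $\e$ and $\e_i$ are the zero vector, the all-ones vector and the unit vectors.
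We write $[N]=\{1,\dots,N\}$, $\cl S^n_+$ for the psd cone, $\mt A\bullet\mt B=\tr(\mt A\T\mt B)$,
and $\|\cdot\|$ for the Euclidean or Frobenius norm. Unless stated otherwise, expectations
refer to uniform distributions. The letters $c,C$ denote positive constants that depend only
on $n$ and may change from line to line.

We will use that $P\ge k$ polynomials of degree at most two in $k$ real variables have at most
$(16eP/k)^k$ sign patterns in $\{-,0,+\}^P$. This is a form of Warren's theorem, see
\cite[Corollary 2.1]{gj}. We also need three elementary facts.

\begin{prop}\label{prop:tools}
The following statements hold.
\begin{enumerate}
\item[a)] Let $\cl V$ be a space of real functions on a finite set. There are a set $\cl P$ of
$\dim\cl V$ points and functions $\alpha_p$ with $|\alpha_p|\le1$ such that
$g=\sum_{p\in\cl P}g(p)\alpha_p$ for all $g\in\cl V$.
\item[b)] If a polynomial $g$ of degree at most $\ell$ satisfies $|g|\le K$ on $\{0,1\}^N$, then
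$\sum_{i=1}^N|g(\e_i)-g(\oo)|\le4\ell^2K$.
\item[c)] Let $\mt P_0,\dots,\mt P_J$ be a martingale with values in $\cl S^r_+$ on a finite
probability space. Let $\mt P_0$ be constant, $\tau=\tr\mt P_0>0$ and $\tr\mt P_J\le K$. Then
\[
\sum_{j=1}^J\E\|\mt P_j^{1/2}-\mt P_{j-1}^{1/2}\|^2\le\tau\log(rK/\tau).
\]
\end{enumerate}
\end{prop}

\begin{proof}
For a), choose points that maximize the absolute determinant of the values of a basis, and use
Cramer's rule.

For b), we may take $g$ multilinear, so that $|g|\le K$ on $[0,1]^N$. For $I\subseteq[N]$, the
derivative of $t\mapsto g(t\sum_{i\in I}\e_i)$ at zero is $\sum_{i\in I}(g(\e_i)-g(\oo))$. By
Markov's inequality for polynomials on $[0,1]$, its absolute value is at most $2\ell^2K$. Apply
this to the positive and to the negative differences.

For c), we may assume by continuity that all matrices are positive definite. For $a,a'>0$ we
have $(\sqrt a-\sqrt{a'})^2\le a\log(a/a')-a+a'$. Apply this to each pair of eigenvalues of two
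matrices $\mt P,\mt P'$, and sum with the squared inner products of the eigenvectors as
weights. This gives
\[
\|\mt P^{1/2}-\mt P'^{1/2}\|^2\le\tr(\mt P\log\mt P-\mt P\log\mt P'-\mt P+\mt P').
\]
For $\mt P=\mt P_j$ and $\mt P'=\mt P_{j-1}$, the right-hand side has expectation
$\E\tr(\mt P_j\log\mt P_j)-\E\tr(\mt P_{j-1}\log\mt P_{j-1})$ by the martingale property. The
sum telescopes. Finally, $\E\tr(\mt P_J\log\mt P_J)\le\tau\log K$, and
$\tr(\mt P_0\log\mt P_0)\ge\tau\log(\tau/r)$ by convexity.
\end{proof}

\subsection{Completable cones and their conic formulations}

For a ground cone $\cl K$, the set-completely positive cone $\CPP(\cl K)$ consists of the finite
sums of matrices $\vc u\vc u\T$ with $\vc u\in\cl K$. A partial matrix with the arrowhead pattern
$G=G^S_{n,w}$ of \emph{width} $w$ has the form
\[
\mt M=\begin{bmatrix}
\mt X&\mt Z_1\T&\cdots&\mt Z_S\T\\
\mt Z_1&\mt Y_1&&*\\
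\vdots&&\ddots&\\
\mt Z_S&*&&\mt Y_S
\end{bmatrix},\qquad \mt X\in\R^{n\times n},\quad \mt Y_s\in\R^{w\times w},
\]
where $\mt X$ and the $\mt Y_s$ are symmetric. As in \cite{gabl25}, $\CCP_G(\cl K)$ is the cone of
those that have a completion in $\CPP(\cl K)$. Let $\cl B$ be the set of partial matrices whose
entries lie in $[-1,1]$. A linear functional $q$ on partial matrices is the same thing as a
quadratic form with arrowhead sparsity. It is nonnegative on $\CCP_G(\cl K)$ if and only if the
form is nonnegative on $\cl K$. We write $\|q\|_1=\max_{\cl B}q$ for the sum of the absolute
values of its coefficients.

A \emph{formulation of size $T$ and order $k$}, where $T\ge2$ and $k\ge1$, is a set
\begin{equation}\label{eq:formulation}
\cl R=\pi\bigl(\cl L\cap(\cl D_1\times\dots\times\cl D_p)\bigr),\qquad
\cl D_1\times\dots\times\cl D_p\subseteq\R^T .
\end{equation}
Here $\pi$ is a linear map, $\cl L$ is an affine subspace, and each $\cl D_j$ is one of the
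following:
\begin{itemize}
\item a psd cone of \emph{any} order;
\item a cone $\CPP(\cl K)$ with an arbitrary ground cone $\cl K\subseteq\R^{k'}$, $k'\le k$;
\item an arbitrary convex cone in $\R^{k'}$, $k'\le k$, containing the origin.
\end{itemize}
Thus $T$ counts the scalar variables, including slacks, and $k$ restricts only the constraints
that are not semidefinite. We say that $\cl R$ describes a cone $\cl C$ with \emph{error} $\eps$ if
\begin{equation}\label{eq:error}
\cl C\cap\cl B\subseteq\cl R\subseteq\cl C+\eps\cl B .
\end{equation}
The exact case $\cl R=\cl C$ has error zero.

For fixed $n$ and $w$, constraining the fully specified submatrices gives a formulation of size
$O(S)$ and order $n+w$. The dense completely positive formulation is exact and has size $O(S^2)$
and order $n+Sw$. The model also includes every level of the moment hierarchies, and every
relaxation obtained from a fixed partition of the feasible set. It does not include methods
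that adapt the formulation to the objective function.

\subsection{Known limits of conic formulations}

Scheiderer \cite{scheiderer} found convex semialgebraic sets without exact psd formulation, and
Bodirsky, Kummer and Thom \cite{bkt} showed that the completely positive cone of order five is
one of them. Averkov \cite{averkov} and Saunderson \cite{saunderson} bound the size of the
blocks in exact formulations of neighborly cones. These results do not quantify approximation.

Quantitative bounds for general psd formulations begin with Lee, Raghavendra and Steurer
\cite{lrs}. Exponential bounds are now known for constraint satisfaction problems
\cite{kothari} and for the matching polytope \cite{matching}, see also \cite{indep}. The
approximation of separable states of growing dimension is treated in \cite{ghr}. For sparse
box-constrained quadratic problems, Khajavirad \cite{khajavirad} gives exact psd formulations
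whose size is exponential in certain neighborhood sizes, and Del Pia and Khajavirad \cite{dpk}
prove NP-hardness at treewidth two. In our setting both stages have constant dimension, the
problem is tractable, completely positive constraints are allowed, and the quantity of interest
is the rate in $\eps$. We know of no earlier lower bound of this kind.

Our proof uses none of these theorems, but it borrows several ideas. The passage from
formulations to factorizations is due to \cite{yannakakis,gpt}. That factors behave like
polynomials at small scales is the idea behind \cite{scheiderer}. We obtain a quantitative
substitute from the smoothing effect of random projections \cite{peres}. Entropy is used to
regularize psd factors in \cite{lrs}. Lemma~\ref{lem:degree} is a variant of the pattern matrix
method \cite{sherstov}, and Proposition~\ref{prop:tools}\,b) goes back to \cite{nisan}.

\subsection*{Contribution and outline}

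In Section~\ref{sec:forms} we construct a family of valid inequalities for the completable
cone. Section~\ref{sec:core} shows that no small formulation satisfies all of them, even
approximately (Theorem~\ref{thm:core}). The main result, Theorem~\ref{thm:main}, follows in
Section~\ref{sec:main}. In Section~\ref{sec:discussion} we prove the nearly matching upper
bound and the tractability of the completion problem. Section~\ref{sec:application} applies
the result to two-stage standard quadratic problems.

\section{Copositive matrices with arrowhead sparsity}\label{sec:forms}

Fix $n\ge9$ and put $d=n-1$. We consider two completable cones:
\begin{enumerate}
\item[(A)] $\cl C=\CCP_{G^S_{n,w}}(\R_+^{n+Sw})$ with $w\ge n+1$;
\item[(B)] $\cl C=\CCP_{G^S_{n(n+1)/2,\,1}}(\cl S^n_+\times\R^S_+)$, where a symmetric matrix is
listed by its upper triangle.
\end{enumerate}
The first is classical completely positive completion. The second has width one and a general
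ground cone for the first stage, which is the setting of the completion theorem in
\cite{gabl25}.

Let $m,\nu\ge1$ be integers and let $\mu\ge3m$. Put $N=m^3$, $H=27m^5$ and
\[
\cl Z=\{\z_1,\dots,\z_N\}=\{3,6,\dots,3m\}^3,\qquad
h(\z,\bbe)=1+\sum_{i=1}^N\beta_i\bigl(\|\z-\z_i\|^2-1\bigr),
\]
for $\z\in\R^3$ and $\bbe\in\R^N$. The function $h$ is affine in $\bbe$, and for $\z\in\cl Z$ we have
\begin{equation}\label{eq:h}
h(\z,\oo)=1,\qquad h(\z_i,\e_i)=0,\qquad
|h(\z,\bbe)-h(\z,\bbe')|\le H\|\bbe-\bbe'\|_\infty .
\end{equation}
We take the grid in three dimensions because this makes $\sqrt H$ much smaller than $N$.

We now hide $\z$ in an unknown projection of the first stage, and $\bbe$ in an unknown selection
of scenarios. Let $\cl I=[N]\times[\nu]$ and
\[
\Theta=[0,1]^{3\times d}\times[-n,n]^3\times[\nu]^N .
\]
For $\theta=(\mt U,\vc v,\gamma)\in\Theta$, $\x\in[0,1]^d$ and $\bb\in\{0,1\}^{\cl I}$ define
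\[
h_\theta(\x,\bb)=h\bigl(\mu(\mt U\x+\vc v),\,\bb_\gamma\bigr),\qquad
\bb_\gamma=(b_{(i,\gamma_i)})_{i\in[N]} .
\]
Every coordinate of $\mu(\mt U\x+\vc v)-\z_i$ has absolute value at most $2n\mu$. Hence
\[
h_\theta(\x,\bb)+1\le\Gamma:=13n^2N\mu^2 .
\]

\begin{prop}\label{prop:forms}
Let $\cl C$ be the cone (A) or (B), with $S\ge N\nu$. There are partial matrices
$\mt M(\x,\bb)\in\cl C\cap\cl B$ and linear functionals $q_\theta$, nonnegative on $\cl C$, such that
\[
q_\theta(\mt M(\x,\bb))=h_\theta(\x,\bb),\qquad \|q_\theta\|_1\le CN\mu^2 .
\]
\end{prop}

\begin{proof}
Label $N\nu$ of the scenarios by $\cl I$. Variables that are not mentioned below do not occur in
$q_\theta$ and are zero in $\mt M(\x,\bb)$. Number the coordinates of $\R^n$ from $0$ to $d$, and put
\[
\mt L_i=[\,\mu\vc v-\z_i,\ \mu\mt U\,]\in\R^{3\times n}.
\]
The columns of $\mt L_i$ have norm at most $3n\mu$, and
\begin{equation}\label{eq:apart}
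\|\mt L_i\bxi-\mt L_{i'}\bxi\|\ge3|\xi_0|\qquad\text{for all }\bxi\text{ and }i\ne i'.
\end{equation}

In case (A), let $\bxi\in\R^n_+$ be the first-stage vector. Write
$(t,\vc u)\in\R_+\times\R^n_+$ for the variables of scenario $(i,\gamma_i)$. We take
$q_\theta=\xi_0^2+\sum_iq_i$ with
\[
q_i=\|\mt L_i(\bxi-\vc u)\|^2+6n\mu\,t\,\e\T\vc u+t^2-2t\xi_0 .
\]
Clearly $q_i\ge t^2-2t\xi_0\ge-\xi_0^2$. Since $3n\mu\,\e\T\vc u\ge\|\mt L_i\vc u\|$, we also have
\[
q_i\ge2t\bigl(\|\mt L_i(\bxi-\vc u)\|+\|\mt L_i\vc u\|-\xi_0\bigr)
\ge2t\bigl(\|\mt L_i\bxi\|-\xi_0\bigr).
\]
By \eqref{eq:apart}, at most one $q_i$ is negative. Thus $q_\theta$ is copositive.

Now take $\bxi=(1,\x)$. Give scenario $s\in\cl I$ the value $(1,\oo)$ if $b_s=1$, and the value
$(0,\bxi)$ if $b_s=0$. Let $\mt M(\x,\bb)$ be the arrowhead part of the outer product of this
vector with itself. At this vector $q_i=b_{(i,\gamma_i)}(\|\mt L_i\bxi\|^2-1)$, as required.

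In case (B), let $\Xi\in\cl S^n_+$ be the first-stage variable, and let $y\ge0$ be the variable of
scenario $(i,\gamma_i)$. We take $q_\theta=\Xi_{00}^2+\sum_iq_i$ with
\[
q_i=y^2-2y\,\Xi_{00}+y\,(\mt L_i\T\mt L_i\bullet\Xi).
\]
Again $q_i\ge-\Xi_{00}^2$. Write $\Xi=\mt V\mt V\T$. If $q_i<0$, then
$\|\mt L_i\mt V\|<\sqrt{2\Xi_{00}}$. By \eqref{eq:apart} we have
$\|\mt L_i\mt V-\mt L_{i'}\mt V\|\ge3\sqrt{\Xi_{00}}$, so this happens for at most one $i$. Hence
$q_\theta\ge0$ on the ground cone. The partial matrix $\mt M(\x,\bb)$ is formed from
$\Xi=(1,\x)(1,\x)\T$ and $y_s=b_s$.

In both cases each $q_i$ has $O(1)$ coefficients, all of size $O(\mu^2)$, with constants that
depend only on $n$.
\end{proof}

\section{An obstruction to small formulations}\label{sec:core}

Given $T\ge2$ and $k\ge1$, we choose the parameters in the following order:
\begin{equation}\label{eq:parameters}
\begin{aligned}
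m&=\lceil C_0\log^4T\rceil,& \mu&=C_1m^{11}T^{1/(n-8)},& r&=\lceil(10^5T^4\Gamma)^k\rceil,\\
J&=\lceil200\log(4Hr)\rceil,& Q&=100HJ,& \nu&=4NQ .
\end{aligned}
\end{equation}
The constants $C_0\ge1$ and $C_1\ge3$ depend only on $n$ and will be fixed below. Within this
section, the generic constant $C$ is independent of them.

We say that a formulation $\cl R$ \emph{realizes} $h$ if there are points $\mt M(\x,\bb)\in\cl R$
and linear functionals $q_\theta$ such that, for all $\theta,\x,\bb$,
\begin{equation}\label{eq:realize}
q_\theta(\mt M(\x,\bb))=h_\theta(\x,\bb)\qquad\text{and}\qquad
q_\theta\ge-\tfrac1{400}\ \text{ on }\cl R .
\end{equation}
Our goal is to show that this is impossible with size $T$ and order $k$.

The idea is as follows. A formulation writes $h$ as the squared norm of a vector. We take the
inner product of the vectors belonging to $(\z,\oo)$ and to $(\z,\bbe)$, and average it. The
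resulting function is close to one at $\bbe=\oo$, close to zero at the $N$ points $(\z_i,\e_i)$,
and only of size $\sqrt H$. A small formulation forces it to be nearly a polynomial of bounded
degree in $\z$ and of degree $O(\log T)$ in $\bbe$. This contradicts
Proposition~\ref{prop:tools}\,b).

We need three lemmas. The first replaces all cones by one psd cone. The order of this cone is
huge, but the entries of one factor still span a space of small dimension.

\begin{lem}\label{lem:factor}
Suppose that a formulation of size $T$ and order $k$ realizes $h$. Then there are matrices
$\mt A(\x,\bb),\mt B(\theta)\in\cl S^r_+$ with
\[
|\mt A(\x,\bb)\bullet\mt B(\theta)-h_\theta(\x,\bb)|\le0.01\qquad\text{for all }\theta,\x,\bb .
\]
The entries of $\mt B$ lie in a space $\cl V$ of dimension at most $T+1$, whose members are
constant on the cells of a finite partition of $\Theta$ into sets of positive measure.
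\end{lem}

\begin{proof}
Let $\bar{\vc u}$ be a relative interior point of $\cl L\cap\prod_j\cl D_j$, and let $\cl F_j$ be
the face of $\cl D_j$ that has $\bar{\vc u}_j$ in its relative interior. Then
$\cl L\cap\prod_j\cl D_j\subseteq\prod_j\cl F_j$ by \cite[Theorems 18.1 and 18.2]{rock}. Choose a
preimage $\vc u(\x,\bb)$ of $\mt M(\x,\bb)$ in this intersection.

Cut $\Theta$ into finitely many boxes of positive measure, on each of which $h_\theta(\x,\bb)$
varies by at most $1/400$, uniformly in $(\x,\bb)$. Choose a point $\theta'$ in each box. The
affine function $q_{\theta'}\circ\pi+1/400$ is nonnegative on $\cl L\cap\prod_j\cl F_j$, and $\cl L$
meets the relative interior of $\prod_j\cl F_j$. By strong duality \cite[Theorem 28.2]{rock}, this
function agrees on $\cl L$ with $\lambda_0+\sum_j\langle\bm\lambda_j,\vc u_j\rangle$ for some
$\lambda_0\ge0$ and $\bm\lambda_j\in\cl F_j^*$. Using these multipliers on the whole box, we get
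\begin{equation}\label{eq:dual}
\Bigl|\lambda_0(\theta)+\sum_j\langle\bm\lambda_j(\theta),\vc u_j(\x,\bb)\rangle
-h_\theta(\x,\bb)\Bigr|\le\tfrac1{200}.
\end{equation}
Let $\cl V$ be spanned by $\lambda_0$ and the $T$ coordinates of the $\bm\lambda_j$.

A face of a psd cone is linearly isomorphic to a psd cone. Hence $\lambda_0$ and the terms from
psd cones already have the required form, with total order at most $T+1$.

Consider any other factor $\cl D_j$. By Carath\'eodory's theorem, $\vc u_j(\x,\bb)$ is a sum of
elements $\phi_j(\vc t)\in\cl D_j$, whose number is at most the dimension of the space containing
$\cl D_j$. Here $\vc t\in\R^{k'}$ with $k'\le k$, and $\phi_j(\vc t)$ is $\vc t\vc t\T$ or $\vc t$.
These summands lie in the face $\cl F_j$. We call the corresponding functions
$g_{j,\vc t}=\langle\bm\lambda_j(\cdot),\phi_j(\vc t)\rangle\in\cl V$ \emph{atoms}. They are
nonnegative, and at most $\Gamma$ by \eqref{eq:dual}. Each pair $(\x,\bb)$ uses at most $T$ atoms
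in total.

By Proposition~\ref{prop:tools}\,a), there are at most $T+1$ points $\theta_l$ such that
$\|g\|_\infty\le(T+1)\max_l|g(\theta_l)|$ for $g\in\cl V$. Put $\eta=1/(200T(T+1))$. Classify the
atoms of the $j$-th factor by the signs of
\[
g_{j,\vc t}(\theta_l)-s\eta,\qquad\text{for all }l\text{ and }s=0,1,\dots,\lfloor\Gamma/\eta\rfloor .
\]
These are at most $802T^3\Gamma$ polynomials of degree at most two in $\vc t$. Hence there are at
most $(35000\,T^3\Gamma)^k$ classes. Two atoms in one class differ by at most $1/(200T)$ everywhere.

Replace each atom by a fixed representative of its class. This changes the sum in
\eqref{eq:dual} by at most $1/200$. Put the representatives on the diagonal of $\mt B(\theta)$, and
their multiplicities on the diagonal of $\mt A(\x,\bb)$. The total order is at most
$T+1+T(35000\,T^3\Gamma)^k\le r$, and we pad with zeros.
\end{proof}

The second lemma produces the polynomial behavior in $\z$. Apply
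Proposition~\ref{prop:tools}\,a) to the polynomials of degree at most $n$, restricted to $\cl Z$.
We obtain a set $\cl P\subseteq\cl Z$ of at most $\kappa=\binom{n+3}3$ points and functions
$|\alpha_{\p}|\le1$. The operator
\[
\Delta g(\z)=g(\z)-\sum_{\p\in\cl P}\alpha_{\p}(\z)g(\p)
\]
annihilates these polynomials. For a step function $\psi$ on $\Theta$, define
\[
\psi^{\x}(\z,\gamma)=\E_{\mt U}\,\psi(\mt U,\ \z/\mu-\mt U\x,\ \gamma),\qquad\z\in\cl Z .
\]
The arguments lie in $\Theta$ because $\mu\ge3m$. Thus $\psi^{\x}$ averages $\psi$ over parameters
with $\mu(\mt U\x+\vc v)=\z$.

\begin{lem}\label{lem:smooth}
Let $\cl V$ be as in Lemma~\ref{lem:factor}, and let $C_1$ be large enough. There are a point
$\x\in[0,1]^d$ and a function $\delta(\z,\gamma)\ge0$ with $\E_{\z,\gamma}\delta\le0.01$ such that
\[
|\Delta\psi^{\x}(\z,\gamma)|\le\delta(\z,\gamma)\qquad
\text{for all }\psi\in\cl V\text{ with }|\psi|\le\Gamma .
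\]
\end{lem}

\begin{proof}
We first show that, for every $\psi\in\cl V$ and all $\z,\gamma$,
\begin{equation}\label{eq:radon}
\int_{[0,1]^d}|\Delta\psi^{\x}(\z,\gamma)|^2\,d\x
\le C(m/\mu)^{d-3}\,\E_{\mt U,\vc v}\,\psi(\mt U,\vc v,\gamma)^2 .
\end{equation}
Write $\Delta g(\z)=\sum_{\z'\in\cl Z}a_{\z'}g(\z')$, so that $\sum|a_{\z'}|\le1+\kappa$. Since $\Delta$
annihilates polynomials of degree at most $n$, Taylor's theorem shows that
$\hat a(\bet)=\sum_{\z'}a_{\z'}\exp(\mathrm i\bet\T\z'/\mu)$ satisfies
\[
|\hat a(\bet)|\le C\min\{1,\,m\|\bet\|/\mu\}^n,\qquad\bet\in\R^3 .
\]

Let $\varphi(\x)=\Delta\psi^{\x}(\z,\gamma)$ on $[0,1]^d$, and let $\varphi=0$ elsewhere. Almost
every $\mt U$ has rank three. For such $\mt U$, the image of the signed measure $\varphi\,d\x$ under
$\x\mapsto-\mt U\x$ has a bounded density $\varphi_{\mt U}$ with compact support. Its Fourier
transform is $\hat\varphi(-\mt U\T\bet)$. Extending $\psi$ by zero, we have
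\[
\|\varphi\|_2^2=\E_{\mt U}\int_{\R^3}\psi(\mt U,\vc v,\gamma)
\sum_{\z'}a_{\z'}\varphi_{\mt U}(\vc v-\z'/\mu)\,d\vc v .
\]
The Cauchy--Schwarz inequality and Plancherel's theorem give
\[
\|\varphi\|_2^4\le C\,\E_{\mt U,\vc v}\psi^2\cdot
\int_{\R^3}|\hat a(\bet)|^2\,\E_{\mt U}|\hat\varphi(-\mt U\T\bet)|^2\,d\bet .
\]
The rows of $\mt U$ are independent and uniform on $[0,1]^d$. Conditioning on two of them shows
that $\mt U\T\bet$ has a density bounded by $\|\bet\|_\infty^{-d}$. Therefore
$\E_{\mt U}|\hat\varphi(-\mt U\T\bet)|^2\le C\|\bet\|^{-d}\|\varphi\|_2^2$. Moreover,
\[
\int_{\R^3}\min\{1,\,m\|\bet\|/\mu\}^{2n}\,\|\bet\|^{-d}\,d\bet=C(m/\mu)^{d-3},
\]
where the integral converges because $3<d<2n$. This proves \eqref{eq:radon}.

Let $(\psi_t)$ be a basis of $\cl V$ that is orthonormal for the uniform distribution on $\Theta$,
and put
\[
\delta_{\x}(\z,\gamma)=\Gamma\Bigl(\sum_t|\Delta\psi_t^{\x}(\z,\gamma)|^2\Bigr)^{1/2}.
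\]
If $|\psi|\le\Gamma$, then its coefficient vector has norm at most $\Gamma$, so
$|\Delta\psi^{\x}|\le\delta_{\x}$. Sum \eqref{eq:radon} over the basis and average over $\z$ and
$\gamma$. We find a point $\x$ with
\[
\E_{\z,\gamma}\delta_{\x}\le C\Gamma\sqrt T\,(m/\mu)^{(d-3)/2}
\le C\bigl(T\,m^{d+3}\mu^{-(d-7)}\bigr)^{1/2}\le C\,C_1^{-1/2}.
\]
The last step uses $d-7=n-8\ge1$ and $d+3\le11(d-7)$.
\end{proof}

The third lemma produces the polynomial behavior in $\bbe$. Let $\omega=(\omega_s)_{s\in\cl I}$ be
uniform on $[Q]^{\cl I}$. For $j\in[J]$, $\bbe\in\{0,1\}^N$ and $\gamma\in[\nu]^N$, let
$\cl E^j_{\bbe}(\gamma)$ be the event that, for all $i\in[N]$,
\[
\omega_{(i,\gamma_i)}=j\ \text{ if }\beta_i=1,\qquad\omega_{(i,\gamma_i)}>j\ \text{ if }\beta_i=0 .
\]

\begin{lem}\label{lem:degree}
Let $g(\omega,\gamma)$ be a real matrix of rank at most $T+1$ with $|g|\le2H$. For each $j\in[J]$
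and each integer $\ell\ge0$, the function
\[
\bbe\mapsto\E_\gamma\,\E_\omega\bigl[g(\omega,\gamma)\mid\cl E^j_{\bbe}(\gamma)\bigr]
\]
differs on $\{0,1\}^N$ by at most $2H\sqrt{T+1}\,2^{-\ell}$ from a polynomial of degree at most $\ell$.
\end{lem}

\begin{proof}
An orthonormal basis of the span of the functions $g(\omega,\cdot)$ gives
$g=\Phi(\omega)\T\chi(\gamma)$ with $\E\|\chi\|^2\le T+1$ and $\|\Phi(\omega)\|\le2H$. Let
$\Phi=\sum_{V\subseteq\cl I}\Phi_V$ be the orthogonal decomposition on a product space
\cite[Section 8.3]{odonnell}. Thus $\Phi_V$ depends only on the coordinates in $V$, it has mean
zero in each of them, and $\sum_V\E\|\Phi_V\|^2\le4H^2$.

For $I\subseteq[N]$ put $\gamma(I)=\{(i,\gamma_i):i\in I\}$. Conditioning on $\cl E^j_{\bbe}(\gamma)$
annihilates $\Phi_V$ unless $V$ is one of these sets. The function in question is therefore
\[
\sum_{I\subseteq[N]}\E_\gamma\Bigl[\chi(\gamma)\T\,
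\E_\omega\bigl[\Phi_{\gamma(I)}\mid\cl E^j_{\bbe}(\gamma)\bigr]\Bigr].
\]
The term for $I$ depends only on the $\beta_i$ with $i\in I$. So the terms with $|I|\le\ell$ form a
polynomial of degree at most $\ell$.

Let $|I|=l$. The conditions on the coordinates in $\gamma(I)$ have probability at least $Q^{-l}$.
Hence the inner conditional expectation has squared norm at most
$Q^l\,\E_\omega\|\Phi_{\gamma(I)}\|^2$. A given set $V$ of size $l$ occurs among the $\gamma(I)$ with
probability at most $\nu^{-l}$, so that
\[
\E_\gamma\sum_{|I|=l}\E_\omega\|\Phi_{\gamma(I)}\|^2\le4H^2\nu^{-l}.
\]
By the Cauchy--Schwarz inequality, the terms with $|I|=l$ contribute at most
\[
\bigl(N^l(T+1)\bigr)^{1/2}\bigl(4H^2Q^l\nu^{-l}\bigr)^{1/2}=2H\sqrt{T+1}\,2^{-l}.
\]
It remains to sum over $l>\ell$.
\end{proof}

\begin{thm}\label{thm:core}
Let $C_0$ and $C_1$ be large enough, depending only on $n$. With the parameters
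\eqref{eq:parameters}, no formulation of size $T$ and order $k$ realizes $h$.
\end{thm}

\begin{proof}
Suppose that one does. Take $\mt A,\mt B,\cl V$ from Lemma~\ref{lem:factor} and $\x,\delta$ from
Lemma~\ref{lem:smooth}. From now on $\x$ is fixed. Put $\mt A(\bb)=\mt A(\x,\bb)$ and
$\bar{\mt B}=\mt B^{\x}$, where the average is taken entrywise. Then $\bar{\mt B}(\z,\gamma)$ is psd, and
\begin{equation}\label{eq:grid}
|\mt A(\bb)\bullet\bar{\mt B}(\z,\gamma)-h(\z,\bb_\gamma)|\le0.01,\qquad\z\in\cl Z .
\end{equation}

\emph{Step 1: revealing $\bb$ gradually.} Let $b_s=1$ if $\omega_s\le J$, and $b_s=0$ otherwise. For
$j=0,\dots,J$, let $\mt A_j$ be the conditional expectation of $\mt A(\bb)$ given the variables
$\min\{\omega_s,j+1\}$, $s\in\cl I$. This is a martingale with $\mt A_0$ constant and
$\mt A_J=\mt A(\bb)$. The corresponding conditional expectation of $b_s$ is one if $\omega_s\le j$.
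Otherwise it is $(J-j)/(Q-j)\le0.01/H$. Since $h$ is affine in $\bbe$, \eqref{eq:h} and
\eqref{eq:grid} give
\begin{equation}\label{eq:time}
|\mt A_j\bullet\bar{\mt B}(\z,\gamma)-h(\z,\bbe^j)|\le0.02,
\end{equation}
where $\bbe^j$ is the indicator vector of the set of $i$ with $\omega_{(i,\gamma_i)}\le j$.

Let $\mt W=\E_{\z,\gamma}\bar{\mt B}+\vartheta\mt I$, with $\vartheta>0$ so small that
$\vartheta\tr\mt A(\bb)\le0.01$ for all $\bb$. The martingale
$\mt P_j=\mt W^{1/2}\mt A_j\mt W^{1/2}$ has $0.98\le\tr\mt P_0\le1.03$ and $\tr\mt P_J\le2H$. For this
martingale, the sum in Proposition~\ref{prop:tools}\,c) is at most $2\log(4Hr)\le J/100$. We can
therefore fix $j\in[J]$ with
\begin{equation}\label{eq:close}
\E\|\mt P_j^{1/2}-\mt P_{j-1}^{1/2}\|^2\le0.01 .
\end{equation}

\emph{Step 2: the inner product.} Put $\mt F=\mt P_{j-1}^{1/2}\mt W^{-1/2}$ and
$\mt F'=\mt P_j^{1/2}\mt W^{-1/2}$. These matrices depend only on $\omega$, and they satisfy
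$\mt F\T\mt F=\mt A_{j-1}$ and $\mt F'{}\T\mt F'=\mt A_j$. For each $\omega$, the function
\[
\sigma_\omega(\theta)=\tr\bigl(\mt F\,\mt B(\theta)\,\mt F'{}\T\bigr)
\]
lies in $\cl V$. By the Cauchy--Schwarz inequality,
$\sigma_\omega^2\le(\mt A_{j-1}\bullet\mt B)(\mt A_j\bullet\mt B)$. As $\mt A_{j-1}$ and $\mt A_j$ are convex
combinations of the $\mt A(\bb)$, we get $|\sigma_\omega|\le\Gamma$. In the same way,
$\sigma^{\x}_\omega=\tr(\mt F\bar{\mt B}\mt F'{}\T)$ satisfies
\begin{equation}\label{eq:cs}
(\sigma^{\x}_\omega)^2\le(\mt A_{j-1}\bullet\bar{\mt B})(\mt A_j\bullet\bar{\mt B})\le(2H)^2 .
\end{equation}
For $\z\in\cl Z$ and $\bbe\in\{0,1\}^N$ define
\[
f(\z,\bbe)=\E_\gamma\,\E_\omega\bigl[\sigma^{\x}_\omega(\z,\gamma)\mid\cl E^j_{\bbe}(\gamma)\bigr].
\]
On the event $\cl E^j_{\bbe}(\gamma)$ we have $\bbe^{j-1}=\oo$ and $\bbe^j=\bbe$. Hence \eqref{eq:h},
\eqref{eq:time} and \eqref{eq:cs} yield
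\begin{equation}\label{eq:upper}
|f(\z,\bbe)|\le2\sqrt H,\qquad|f(\z_i,\e_i)|\le\sqrt{1.02\cdot0.02}\le0.15 .
\end{equation}
To bound $f(\z,\oo)$ from below, we use the identity
\[
2\sigma^{\x}_\omega=\mt A_{j-1}\bullet\bar{\mt B}+\mt A_j\bullet\bar{\mt B}
-\tr\bigl((\mt F-\mt F')\bar{\mt B}(\mt F-\mt F')\T\bigr).
\]
The last trace is nonnegative. Its mean over $\z$ and $\gamma$ is at most
\[
\tr\bigl((\mt F-\mt F')\mt W(\mt F-\mt F')\T\bigr)=\|\mt P_j^{1/2}-\mt P_{j-1}^{1/2}\|^2 .
\]
The event $\cl E^j_{\oo}(\gamma)$ has probability at least $1-NJ/Q\ge0.99$, and on it the first two
terms are at least $0.98$. With \eqref{eq:close} we conclude that
\begin{equation}\label{eq:lower}
\E_{\z}f(\z,\oo)\ge0.98-\frac{0.01}{2\cdot0.99}\ge0.97 .
\end{equation}

\emph{Step 3: interpolation in $\z$.} Lemma~\ref{lem:smooth} applies to every $\sigma_\omega$, and the
events $\cl E^j_{\bbe}(\gamma)$ do not depend on $\z$. Thus
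$|\Delta f(\z,\bbe)|\le\E_\gamma\delta(\z,\gamma)$ for all $\bbe$. From \eqref{eq:upper},
\eqref{eq:lower} and $|\alpha_{\p}|\le1$ we obtain
\begin{equation}\label{eq:sensitive}
0.82\le\frac1N\sum_{i=1}^N\bigl(f(\z_i,\oo)-f(\z_i,\e_i)\bigr)
\le0.02+\sum_{\p\in\cl P}\frac1N\sum_{i=1}^N|f(\p,\oo)-f(\p,\e_i)| .
\end{equation}

\emph{Step 4: low degree in $\bbe$.} For fixed $\p$, the functions $\sigma^{\x}_\omega(\p,\cdot)$ lie in
a linear image of $\cl V$, and they are bounded by $2H$. Apply Lemma~\ref{lem:degree} with
\[
\ell=\bigl\lceil\log_2\bigl(200\kappa H\sqrt{T+1}\bigr)\bigr\rceil\le C\log(Tm).
\]
It shows that $f(\p,\cdot)$ is within $0.01/\kappa$ of a polynomial of degree at most $\ell$. By
\eqref{eq:upper}, this polynomial is bounded by $3\sqrt H$ on $\{0,1\}^N$. Now
Proposition~\ref{prop:tools}\,b) and \eqref{eq:sensitive} give
\[
0.82\le0.04+12\kappa\,\ell^2\,\frac{\sqrt H}{N}\le0.04+\frac{C\log^2(Tm)}{\sqrt m}.
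\]
For $m=\lceil C_0\log^4T\rceil$, the last term tends to zero as $C_0\to\infty$, uniformly in $T\ge2$.
This is a contradiction.
\end{proof}

\section{A lower bound for all sparse formulations}\label{sec:main}

We can now prove the main result.

\begin{thm}\label{thm:main}
For every $n\ge9$ there are constants $c,C>0$ with the following property. Let $\cl C$ be the
completable cone (A) or (B) with $S$ scenarios. Suppose that a formulation of size $T$ and order
$k$ describes $\cl C$ with error $\eps$, and that
\[
S\ge C\,k\log^{45}T .
\]
Then
\[
\eps\ge c\,T^{-2/(n-8)}\,(\log T)^{-100}.
\]
\end{thm}

\begin{proof}
Choose the parameters as in \eqref{eq:parameters}, with $C_0$ and $C_1$ now fixed. Then
$m\le C\log^4T$ and $J\le Ck\log T$, so that
\[
N\nu=400N^2HJ\le Cm^{11}J\le Ck\log^{45}T .
\]
Hence Proposition~\ref{prop:forms} applies. By \eqref{eq:error}, the formulation contains all
$\mt M(\x,\bb)$, and on it we have $q_\theta\ge-\eps\|q_\theta\|_1$. Furthermore,
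\[
\|q_\theta\|_1\le CN\mu^2\le Cm^{25}T^{2/(n-8)}\le CT^{2/(n-8)}\log^{100}T .
\]
If $\eps$ were smaller than claimed, then $\eps\|q_\theta\|_1\le1/400$ for all $\theta$. The
formulation would realize $h$, contrary to Theorem~\ref{thm:core}.
\end{proof}

\begin{cor}\label{cor:size}
Let $n\ge9$, and let a formulation of size $T$ and order $k$ describe the cone (A) or (B) with
error $\eps$.
\begin{enumerate}
\item[a)] If $0<\eps\le1/2$ and $S\ge Ck\log^{45}(1/\eps)$, then
\[
T\ge c\,\eps^{-(n-8)/2}\,\bigl(\log(1/\eps)\bigr)^{-50(n-8)}.
\]
\item[b)] If $\eps=0$, then $k\log^{45}T\ge cS$.
\end{enumerate}
\end{cor}

\begin{proof}
In a) there is nothing to prove if $T>\eps^{-n}$. Otherwise $\log T\le n\log(1/\eps)$, so
Theorem~\ref{thm:main} applies and can be solved for $T$. Part b) is immediate from the theorem.
\end{proof}

By a), no family of formulations of bounded order has size polynomial in $S$ and $\log(1/\eps)$.
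By b), an exact formulation of size polynomial in $S$ has order $\Omega(S/\log^{45}S)$. For fixed
width, the dense formulation has order $O(S)$. Hence, at polynomial size, the arrowhead sparsity
reduces the order of the largest completely positive constraint by at most a polylogarithmic
factor. If instead we insist on $k\le S^{1/10}$, then an exact formulation has size at least
$\exp(cS^{1/50})$.

\section{Discussion of the lower bound}\label{sec:discussion}

We add two statements that put Theorem~\ref{thm:main} into perspective. Their proofs use standard
tools. Throughout this section $n$ and $w$ are fixed, and
$\cl C=\CCP_{G^S_{n,w}}(\R^{n+Sw}_+)$. The first statement shows that the exponent is nearly sharp.

\begin{prop}\label{prop:grid}
For $0<\eps<1$, the cone $\cl C$ has a formulation with error $\eps$, order $w+1$ and size
$O(S\eps^{-(n-1)/2})$.
\end{prop}

\begin{proof}
Let $K=\lceil n/\sqrt\eps\rceil$, and let $\cl N$ be the set of $\p\in\R^n_+$ with $\e\T\p=1$ and
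$K\p\in\mathbb Z^n$. It has at most $(K+1)^{n-1}$ elements. Let $\cl C_{\cl N}$ consist of the partial
matrices
\[
\mt X=\sum_{\p\in\cl N}t_{\p}\,\p\p\T,\qquad
\mt Z_s=\sum_{\p\in\cl N}\z_{\p,s}\,\p\T,\qquad
\mt Y_s=\sum_{\p\in\cl N}\mt Y_{\p,s},
\]
where
\[
\begin{bmatrix}t_{\p}&\z_{\p,s}\T\\ \z_{\p,s}&\mt Y_{\p,s}\end{bmatrix}\in\CPP(\R^{w+1}_+)
\qquad\text{for all }\p\text{ and }s .
\]
For fixed $\p$, these blocks form a partial matrix with the block-clique pattern $G^S_{1,w}$. It has a
completely positive completion by \cite{drew}. Applying the map $(t,\y)\mapsto(t\p,\y)$ to the
factors of this completion shows that $\cl C_{\cl N}\subseteq\cl C$.

Conversely, write a nonnegative vector as $(t\x,\y)$ with $t\ge0$, $\x\ge\oo$ and $\e\T\x=1$. The slice
of an integer box by a hyperplane $\e\T\vc u=K$ is an integral polytope. Hence $\x$ is a convex
combination $\sum\lambda_{\p}\p$ of points of $\cl N$ with $\|\p-\x\|_\infty\le1/K$. The arrowhead part of
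$\sum\lambda_{\p}(t\p,\y)(t\p,\y)\T$ lies in $\cl C_{\cl N}$. It differs from that of
$(t\x,\y)(t\x,\y)\T$ only in the first block, by $t^2\sum\lambda_{\p}(\p-\x)(\p-\x)\T$. The entries of this
matrix are at most $t^2/K^2$ in absolute value.

For a member of $\cl C\cap\cl B$, the values $t^2$ of the rank-one summands add up to
$\e\T\mt X\e\le n^2$. So we obtain the desired formulation by allowing perturbations of size at most
$\eps$ in the entries of the first block of $\cl C_{\cl N}$.
\end{proof}

Let $n\ge9$, $w\ge n+1$ and $k=w+1$, and take $S=\lceil Ck\log^{45}(1/\eps)\rceil$. By
Corollary~\ref{cor:size} and Proposition~\ref{prop:grid}, the least size $T^*(\eps)$ of a formulation
with error $\eps$ satisfies
\[
\frac{n-8}2-o(1)\ \le\ \frac{\log T^*(\eps)}{\log(1/\eps)}\ \le\ \frac{n-1}2+o(1)
\qquad\text{as }\eps\to0 .
\]
The second statement shows that this growth does not reflect computational hardness.

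\begin{prop}\label{prop:algorithm}
Copositivity of rational matrices with sparsity pattern $G^S_{n,w}$ can be decided in polynomial
time. The distance of a rational partial matrix from $\cl C$ in the maximum norm can be computed up
to $\eps$ in time polynomial in the input length and $\log(1/\eps)$.
\end{prop}

\begin{proof}
It suffices to minimize the quadratic form over the unit cube. For a fixed first-stage vector
$\x$, the problem splits into one problem on $[0,1]^w$ for each scenario. Consider a minimizer on
a face of least dimension. The Hessian is positive definite along this face, so the minimizer is
the stationary point of the face, which is an affine function of $\x$. This leaves at most $3^w$
candidates per scenario.

The signs of $O(S)$ polynomials of degree at most two in $\x$ determine which candidates are
feasible and which of these is best. For fixed $n$, the realizable sign patterns can be listed in
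polynomial time \cite[Chapter 13]{bpr}. Each pattern selects one candidate per scenario. We
minimize the resulting quadratic function of $\x$ over the polytope on which the selected
candidates are feasible, by enumerating its polynomially many faces. All values found are attained
at feasible points, and the pattern of an optimal $\x$ gives the minimum.

This is a separation oracle for the copositive forms with arrowhead sparsity. The distance of
$\mt M$ from $\cl C$ is the maximum of $-q(\mt M)$ over such forms with $\|q\|_1\le1$. This convex
body contains a ball of inverse polynomial radius around a multiple of the identity, so the
ellipsoid method applies \cite{gls}.
\end{proof}

\section{Application to two-stage standard quadratic problems}\label{sec:application}

Consider the problems
\begin{equation}\label{eq:stqp}
\min\Bigl\{\x\T\mt A\x+\sum_{s=1}^S\bigl(\x\T\mt B_s\y_s+\y_s\T\mt C_s\y_s\bigr):\
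\e\T\x+\e\T\y_s=1,\ \x\in\R^n_+,\ \y_s\in\R^w_+,\ s\in[S]\Bigr\}
\end{equation}
studied in \cite{bomze}. Their feasible set satisfies the conditions of \cite[Section 3]{gabl25}.
Hence the sparse relaxation given there, which has size $O(S)$ and bounded order, is exact
whenever the coupling matrices have the form $\mt B_s=\bb_s\e\T$. For general coupling matrices,
no strengthening of moderate size comes close to this.

\begin{cor}\label{cor:stqp}
Let $n\ge9$ and $w\ge n+2$. Let $\cl R$ be a formulation of size $T$ and order $k$ that contains the
arrowhead part of $\vc u\vc u\T$ for every feasible point $\vc u$ of \eqref{eq:stqp}. Suppose that for
every objective function $q$ as in \eqref{eq:stqp}, the infimum of $q$ over $\cl R$ is at least the
optimal value minus $\eps\|q\|_1$. Then the conclusions of Theorem~\ref{thm:main} and
Corollary~\ref{cor:size} hold.
\end{cor}

\begin{proof}
Divide the vectors from case (A) of Proposition~\ref{prop:forms} by $2n$. Then
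$\e\T\x+\e\T\y_s\le1$ in every scenario. We make them feasible by filling the last coordinate of each
$\y_s$, which does not occur in $q_\theta$. The objective $4n^2q_\theta$ has the value $h_\theta$ at these
points, and its optimal value is nonnegative. The proof of Theorem~\ref{thm:main} now applies
without change.
\end{proof}

\begin{rem}
Theorem~\ref{thm:core} also applies to the cone generated by the tuples
$(\bxi\bxi^*,b_1\bxi\bxi^*,\dots,b_S\bxi\bxi^*)$ with $\bb\in\{0,1\}^S$ and $\bxi$ in $\R^n$ or
$\mathbb C^n$. By \eqref{eq:apart}, the functional
\[
(\mt X,\mt X_1,\dots,\mt X_S)\mapsto
\mt X_{00}+\sum_{i=1}^N\tr\bigl((\mt L_i\T\mt L_i-\e_0\e_0\T)\,\mt X_{(i,\gamma_i)}\bigr)
\]
is nonnegative on this cone, and it has the value $h_\theta(\x,\bb)$ at $\bxi=(1,\x)$. Hence
Theorem~\ref{thm:main} holds for this cone as well. It is the cone of unsteerable assemblages with
$S$ binary measurements. Porto, Designolle, Pokutta and Quintino \cite{porto} approximate it by
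linear programs of size polynomial in $S$ and $1/\eps$. For $n\ge9$, no psd formulation of size
polynomial in $S$ avoids a power of $1/\eps$.
\end{rem}

\section*{Conclusion and outlook}

We have shown that completely positive completion under arrowhead patterns has no efficient
unconditional conic formulation, exact or of high accuracy, although it is a tractable problem.
A grid on the first stage attains the best possible exponent of $1/\eps$ up to an additive $7/2$.
Methods that do substantially better must restrict the instances, as the conditions of
\cite{gabl25} do, or adapt to the instance, as Proposition~\ref{prop:algorithm} does.

Several questions remain. We have not determined the exact exponent between $(n-8)/2$ and
$(n-1)/2$, and our bound is void for $n\le8$. We have made no attempt to optimize the powers of the
logarithms. Finally, for width one our proof needs a non-polyhedral ground cone. We do not know
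whether classical completely positive completion with width one has formulations of bounded order
and of size polynomial in $S$ and $\log(1/\eps)$.

\end{document}
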